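# STDP Beyond the Memory Plane: A Dimension Law and the Spectrum of Spurious Planes under Slow Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike-timing-dependent plasticity (STDP) strengthens or weakens a synapse according to which of its two neurons fires first. In the linear rate model of Yoon and Kim, an oscillating input admits a steady connectivity of rank two, supported on a "memory plane". In this work, we determine how many dimensions the model learns when learning is slow, without assuming that the connectivity converges. For any planar harmonic input and almost every bounded antisymmetric initial connectivity, the dimension of the connectivity outside the memory plane, counted on a logarithmic scale, approaches an explicit multiple of the mean squared activity. The error is $O(\gamma+1/N)$ for $N$ neurons and synaptic decay rate $\gamma$. For a circular input and Gaussian initial connectivity, in the limit $N\to\infty$, $\gamma\to0$, we prove that STDP maintains spurious planes whose time-averaged number grows like the cube root of the learning gain $\kappa$. If the input frequency satisfies $\omega\le4/3$, this number is asymptotic to $\kappa^{1/3}\omega/\sqrt{1+\omega^2}$, the rotation rates follow an explicit density, and a fixed fraction of the retrieved signal lies outside the span of the stored memories.

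## Introduction

Spike-timing-dependent plasticity makes the sign of a synaptic change depend on the order of pre- and post-synaptic firing [1]. In a recurrent network it therefore builds antisymmetric connectivity, which acts on neural states by rotation. Susman, Brenner and Barak proposed that memories are stored in the planes of these rotations [2]. Yoon and Kim analyzed a linear model of this process [3] and applied it to images and sentences [4]. Their input oscillates in a plane, the *memory plane*, and they constructed an exact solution whose activity and connectivity are confined to it. They also found numerically that this solution is unstable when learning or input is strong. What the network learns in that case was left undetermined.

The closest rigorous work that we know is that of Galtier and Wainrib [5], who averaged slow learning rules in linear networks and described the equilibrium connectivity in a weakly connected regime. Strong plasticity has been studied by dynamical mean-field theory and simulation for symmetric Hebbian rules, both without input [6] and with periodic input [7]. Clark and Abbott [6] observed that the approximate rank of the plastic part stays bounded as the network grows. These works do not give a law for the rank that learning selects.

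In this work, we show that under slow learning the dimension is set by the level of activity, even though the input has only two dimensions. Theorem 1 states this for the original delay system at finite size, using a logarithmic count of singular values. Theorems 2–4 concern a circular input, which is the optimal input of [3], in the limit of a large, randomly initialized, slowly learning network. There we count planes in the ordinary sense and prove a cube-root law at every frequency. For $\omega\le4/3$ we also obtain the exact constant, the limiting spectrum and the loss in retrieval.

Two ideas in the proofs come from other fields. The use of invasion rates averaged over invariant measures comes from persistence theory in ecology [8]. Averaging logarithmic derivatives of Weyl functions goes back to Johnson and Moser [9] and Kotani [10].

## Model Setups

### Firing-Rate Network with STDP

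We study the storage system of [3],

$$
\boxed{\;\dot x=-x+Wx+b(t),\qquad \dot W=-\gamma W+\rho\,(xx_\tau^\top-x_\tau x^\top),\;}\tag{1}
$$

where $x\in\mathbb R^N$, $N\ge3$, $x_\tau=x(t-\tau)$ and $\gamma,\rho,\tau>0$. The initial data are a continuous history of $x$ on $[-\tau,0]$ and an antisymmetric matrix $W(0)$, so $W(t)$ stays antisymmetric. Memory representations $m_1,\dots,m_d$ enter through

$$
b(t)=\sum_{i=1}^d\sin(\omega t-\xi_i)\,m_i=\cos\omega t\;u+\sin\omega t\;v .\tag{2}
$$

We assume that $u,v$ are independent, $\omega>0$ and $\sin\omega\tau>0$. The memory plane is $S=\operatorname{Span}\{u,v\}$, and $\Pi$ is the orthogonal projection onto $S^\perp$. The input is *circular* if $u\perp v$ and $|u|=|v|$. This holds for orthogonal representations of equal length under the optimal sampling times of [3, Theorem 3].

We use the parameters

$$
\eta=\frac{\rho}{\gamma}\sin\omega\tau,\qquad \kappa=\eta\,\frac{|u|^2+|v|^2}{2},\qquad \theta=\tan^{-1}\omega,\qquad z=\omega-i,
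$$

and call $\kappa$ the *gain*.

### Slow Learning

Learning is slow if $\gamma$ is small while $\eta$ is fixed. Put $s=\gamma t$, $H=-iW$ and $\beta=(u-iv)/|u-iv|$. The matrix $H$ is Hermitian. Appendix A shows that, after a short transient and up to an error $O(\gamma)$,

$$
\partial_sH=-H+\zeta\zeta^*-\bar\zeta\zeta^\top,\qquad \zeta=\sqrt\kappa\,(H-z)^{-1}\beta .\tag{3}
$$

We write $P=|\zeta|^2$. This is $\eta$ times the mean of $|x|^2$ over a cycle with $W$ frozen.

## Dimension of the Learned Connectivity

Without learning, every singular value of $W$ would decay like $e^{-\gamma t}$. We measure dimension against this background. For a matrix $Y$, define

$$
\dim_t Y=\frac1{2\gamma t}\log\det\big(I+e^{2\gamma t}YY^\top\big).
$$

As $t\to\infty$, a singular value of order one contributes $1$, and one of order $e^{-\gamma t}$ contributes $0$. A singular value of order $e^{-a\gamma t}$ with $0<a<1$ contributes $1-a$. We compare this count with the scaled mean activity

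$$
\mathcal A(t)=\eta\sin2\theta\cdot\frac1t\int_0^t|x(t')|^2\,dt' .
$$

> **Theorem 1 (Dimension–Activity Law).** Fix $\omega,\tau,\eta$ and $c>0$. There are $\gamma_0,C>0$, depending only on these numbers, with the following property. Let $\gamma<\gamma_0$, and fix an input (2) and a history such that $|u|$, $|v|$ and the history are bounded by $c$. Then for Lebesgue-almost every antisymmetric $W(0)$ with $\|W(0)\|<c$, the solution of (1) satisfies
> $$\limsup_{t\to\infty}\big|\dim_t\Pi W(t)-\mathcal A(t)\big|\le C\Big(\gamma+\frac1N\Big).$$
> For every antisymmetric $W(0)$ with $\|W(0)\|<c$,
> $$\liminf_{t\to\infty}\mathcal A(t)\ge\sin2\theta\,(\kappa^{1/3}-\sec\theta)-C\gamma .$$

By interlacing of singular values, $\dim_tW-\dim_t\Pi W$ lies between $0$ and $2+o(1)$. The theorem thus determines $\dim_tW$ to within two, apart from the stated error, whether the orbit is steady, oscillating or chaotic. For large $N$ and small $\gamma$, this dimension is at least of order $\kappa^{1/3}$. The proof is in Appendix B2.

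## Spurious Planes under a Strong Input

The count in Theorem 1 gives partial weight to slowly fading modes. We now count modes that do not fade. In this section and the next, the input is circular with fixed $|u|$, and the history is bounded uniformly in $N$. The entries of $W(0)$ above the diagonal are independent centered Gaussians of variance $\sigma^2/N$, with $\sigma>0$.

Let $\mu_{\rm sc}$ be the semicircle law on $[-2\sigma,2\sigma]$. On $L^2(\mu_{\rm sc})$, let $\beta$ be the constant function $1$, let $H(0)$ be multiplication by the variable, and solve

$$
\boxed{\;\partial_sH=-H+\zeta\zeta^*,\qquad\zeta=\sqrt\kappa\,(H-z)^{-1}\beta.\;}\tag{4}
$$

The learned part $L(s)=H(s)-e^{-s}H(0)$ is positive and of trace class. Let $\lambda_1(s)\ge\lambda_2(s)\ge\cdots$ be its eigenvalues, and put $P=|\zeta|^2$ and $p=|\langle\beta,\zeta\rangle|^2$. A pair of eigenvalues $\pm i\lambda$ of an antisymmetric matrix corresponds to a plane with *rotation rate* $\lambda\ge0$.

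> **Lemma A.** Fix $s>0$ and let $N\to\infty$, $\gamma\to0$ with $\eta$ fixed. In probability, the $j$-th largest rotation rate of $W(s/\gamma)-e^{-s}W(0)$ tends to $\lambda_j(s)$. At time $s/\gamma$, the quantities $\eta|x|^2$ and $\eta|\operatorname{Proj}_Sx|^2$ tend to $P(s)$ and $p(s)$.

At large gain and late times, the first plane is the memory plane up to an angle $O(\kappa^{-1/3})$. We call the others *spurious*. Let $\underline n(\delta)$ and $\overline n(\delta)$ be the lower and upper limits, as $T\to\infty$, of

$$
\frac1T\int_0^T\#\{j\ge2:\lambda_j(s)>\delta\}\,ds .
$$

Let $\underline n$ and $\overline n$ be their limits as $\delta\downarrow0$. A plane whose rotation rate tends to zero contributes nothing to these numbers.

> **Theorem 2 (Cube-Root Law).** For every $\omega>0$ there are $C,c_1,\delta_0>0$, depending only on $\omega$, such that for all $\kappa,\sigma>0$ the solution of (4) satisfies
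> $$\kappa^{1/3}\sin\theta\cos\theta-C\;\le\;\underline n\;\le\;\overline n\;\le\;\kappa^{1/3}\sin\theta+C$$
> and $\underline n(\delta_0)\ge c_1\kappa^{1/3}-C$. Moreover,
> $$\limsup_{s\to\infty}|\lambda_1(s)-\kappa^{1/3}|\le C,\qquad\limsup_{s\to\infty}\lambda_2(s)\le2\omega .$$

Thus no spurious plane can keep rotating faster than $2\omega$, and the network responds to a larger gain by creating more of them. Any $\sigma>0$, however small, is enough to start this process.

We say that a quantity $f(s)$ *tends in time mean* to $a$ if $\limsup_{T\to\infty}T^{-1}\int_0^T|f-a|\,ds$ tends to zero as $\kappa\to\infty$.

> **Theorem 3 (Spectrum of the Spurious Planes).** Let $0<\omega\le4/3$ and $\sigma>0$. For the solution of (4), as $\kappa\to\infty$, both $\underline n$ and $\overline n$ are asymptotic to $\kappa^{1/3}\sin\theta$. For $0<\delta<2\omega$, both $\underline n(\delta)$ and $\overline n(\delta)$ are asymptotic to
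> $$\kappa^{1/3}\int_\delta^{2\omega}\frac1\pi\sqrt{\frac{2\omega-\lambda}{\lambda}}\;\frac{d\lambda}{1+(\lambda-\omega)^2}.$$
> The fraction $p/P$ of the squared activity that lies in the memory plane tends in time mean to $\cos\theta$.

The density and the fraction $\cos\theta$ depend only on the input frequency. The proofs of Theorems 2 and 3 are in Appendices B3–B5.

## Retrieval by a Memory Cue

As in [3], we freeze the connectivity, here at time $s/\gamma$, and apply the input $\sin\omega t\;m_c$. The *retrievable subspace* is $\mathcal M=\operatorname{Span}\{m_1,\dots,m_d\}$, with $d$ fixed as $N$ grows. With the rank-two connectivity of [3], the periodic response to a cue $m_c\in S$ lies entirely in $\mathcal M$.

For $0\ne m_c\in S$, consider the fraction of the mean squared periodic response that lies in $\mathcal M$. Appendix B1 shows that, in the limit of Lemma A, it converges to a number $\varphi(s)$ independent of $m_c$.

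> **Theorem 4 (Loss in Retrieval).** Let $0<\omega\le4/3$ and $\sigma>0$. As $\kappa\to\infty$, $\varphi$ tends in time mean to
> $$\frac{2}{\sqrt{1+\omega^2}+\big|\operatorname{Im}\sqrt{3\omega^2-1+4i\omega}\,\big|}<1 .$$

For $\omega=1$ and large gain, there are about $0.71\,\kappa^{1/3}$ spurious planes. About 29% of the squared activity during storage lies outside $S$, and about 21% of the squared response to a perfect cue lies outside $\mathcal M$.

## Discussion

Under slow learning, a two-dimensional input does not confine STDP to two dimensions. Activity amplifies weak connections into unused directions, and the total rate of this amplification is proportional to the mean of $|x|^2$. Each dimension that is maintained offsets one unit of that rate through homeostatic decay. Theorem 1 expresses the balance between these effects. In the large-network limit with circular input, the memory plane still has the fastest rotation, but a stronger input does not remove the spurious planes around it.

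Three questions remain open. First, we have not determined the constant in the cube-root law for $\omega>4/3$, a range that includes the value $1.5$ used in the simulations of [3]. The restriction enters only in the last step of Lemma D. Second, Theorems 2–4 take $N\to\infty$ and $\gamma\to0$ before the long-time limit. A finite network may behave differently at times that grow with $N$, where only Theorem 1 applies. Third, our arguments do not cover fast learning or nonlinear transfer functions.

## Appendix A: Derivation of the Slow Equation

Here and in B2, constants depend only on $\omega,\tau,\eta,c$. Terms $o(1)$ vanish as $t\to\infty$ with $N$ and $\gamma$ fixed. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and put

$$
r=\frac{\omega}{1+\omega^2}=\sin\theta\cos\theta=\operatorname{Re}\frac1z,\qquad\varepsilon(t)=\gamma+e^{-t/2}.
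$$

Antisymmetry gives $\frac{d}{dt}|x|\le-|x|+|b|$. Hence

$$
|x|\le C,\quad\|W\|\le C,\quad\|\dot W\|\le C\gamma,\quad\|W(t)\|_1\le C+cNe^{-\gamma t}.\tag{5}
$$

Let $U$ be the orthogonal propagator generated by $W$. Duhamel's formula gives

$$
\|U(t_1,t')-e^{(t_1-t')W(t)}\|\le C\gamma(t-t')^2\qquad(0\le t'\le t_1\le t).\tag{6}
$$

Put $\hat R=(1+i\omega-W)^{-1}$ and $\hat x=\hat R(u-iv)$. Then $\|\hat R\|\le1$ and $d\hat x/dt=O(\gamma)$. Variation of constants and (6) give

$$
x(t')=\operatorname{Re}\big(e^{i\omega t'}\hat x(t)\big)+O\big(\gamma(1+t-t')+e^{-t'}\big)\qquad(-\tau\le t'\le t).\tag{7}
$$

For constant vectors $a_1,a_2\in\mathbb C^N$ and $X_j=\operatorname{Re}(e^{i\omega t}a_j)$, the oscillating terms cancel in

$$
X_1(t)X_2(t-\tau)^\top-X_1(t-\tau)X_2(t)^\top=-\sin\omega\tau\,\operatorname{Im}(a_1a_2^*),\tag{8}
$$

where the imaginary part is taken entrywise. Therefore

$$
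\dot W=\gamma F(W)+O(\gamma\varepsilon),\qquad F(W)=-W-\eta\operatorname{Im}(\hat x\hat x^*),\tag{9}
$$

and the error has rank at most four. Since $\zeta=-i\sqrt{\eta/2}\,\hat x$, this is (3).

By (7), $\eta|x|^2=P-\operatorname{Re}(e^{2i\omega t}\zeta^\top\zeta)+O(\varepsilon)$. Integrating the second term by parts gives

$$
\mathcal A(t)=2r\bar P(t)+O(\gamma)+o(1),\qquad\bar P(t)=\frac1t\int_0^tP\,dt'.\tag{10}
$$

## Appendix B: Proofs for the Theoretical Results

### *B1: Proof of Lemma A*

Let $H^N(s)=-iW(s/\gamma)$ and $H_0=H^N(0)$. We use two standard facts about Gaussian matrices [11]: $\|H_0\|\le3\sigma$ with probability tending to one, and the empirical spectral law of $H_0$ tends to $\mu_{\rm sc}$. The law of $W(0)$ is orthogonally invariant, and $\beta^\top\beta=0$ for a circular input. Hence, in probability,

$$
\beta^*H_0^k\beta\to\int\lambda^k\,d\mu_{\rm sc},\qquad\beta^\top H_0^k\beta\to0\qquad(k\ge0).
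$$

For a polynomial $f$, let $Jf=f(H_0)\beta$. On polynomials of bounded degree, $J$ is asymptotically an isometry from $L^2(\mu_{\rm sc})$, and its range is asymptotically orthogonal to the complex conjugate of that range.

Fix $T,\delta>0$. Approximate the curve $\zeta(s)$ of (4) within $\delta$ on $[0,T]$ by a continuous curve $\tilde\zeta(s)$ of polynomials of bounded degree. With $a=J\tilde\zeta$, set

$$
\tilde H(s)=e^{-s}H_0+\int_0^se^{-(s-s')}(aa^*-\bar aa^\top)(s')\,ds'.
$$

Then $(\tilde H-z)a=\sqrt\kappa\beta+O(\delta)+o(1)$ as $N\to\infty$. Since $\|(\tilde H-z)^{-1}\|\le1$, the curve $\tilde H$ solves (3) up to $O(\delta)+o(1)$ in trace norm.

The nonlinear term of (3) is globally Lipschitz from operator norm to trace norm, uniformly in $N$. By (9) and Gronwall's inequality,

$$
\|H^N-\tilde H\|_1\le C_T(\delta+\gamma)+o(1)\quad\text{on }[0,T].
$$

Up to $O(\delta)+o(1)$, the integral term of $\tilde H$ has the eigenvalues of $L\oplus(-L)$. Letting $\delta\to0$ proves the claim about rotation rates. The claims about $x$ follow from (7), because $a^\top a\to0$ and $\beta^\top a\to0$. ∎

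The same approximation applies to $(H-w)^{-1}\beta$ for any nonreal $w$, and it identifies $\varphi$. The response to a cue has complex amplitude $(H^N-z)^{-1}m_c$, and $m_c\in S$ has components of equal modulus along $\beta$ and $\bar\beta$. Also $(H^N-z)^{-1}\bar\beta=-\overline{(H^N+\bar z)^{-1}\beta}$. The law of the solution of (3) is invariant under orthogonal maps that fix $S$ pointwise, so the component of the response in $\mathcal M\cap S^\perp$ tends to zero. Thus

$$
\varphi(s)=\frac{\sum_w|\langle\beta,(H-w)^{-1}\beta\rangle|^2}{\sum_w|(H-w)^{-1}\beta|^2},\qquad w\in\{z,-\bar z\}.\tag{11}
$$

### *B2: Proof of Theorem 1*

The following lemma keeps errors small relative to quantities that may themselves decay exponentially.

> **Lemma B.** Let $f\ge0$ be locally Lipschitz, and put $\tilde f(t)=\int_0^te^{-(t-t')}f(t')\,dt'$. Suppose that $|\dot f|\le a(f+\tilde f)$ with $0\le a\le1/12$. Then $\tilde f\le2f$, and $f(t')\le e^{(t-t')/4}f(t)$ for $0\le t'\le t$.

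*Proof.* We have $\frac d{dt}(\tilde f-2f)\le-(1-2a)(\tilde f-2f)-(1-6a)f$, and $\tilde f(0)=0$. Hence $\tilde f\le2f$, and then $|\dot f|\le3af$. ∎

**Upper bound.** Let $Y=e^{\gamma t}\Pi W$, and let $G=I+YY^\top$ act on $S^\perp$. For a unit vector $\mathbf e\in S^\perp$, put $x_{\mathbf e}=\mathbf e^\top x$ and $w_{\mathbf e}=\mathbf e^\top W$. Then

$$
\dot x_{\mathbf e}=-x_{\mathbf e}+w_{\mathbf e}x,\qquad
\dot w_{\mathbf e}=-\gamma w_{\mathbf e}+\rho\big(x_{\mathbf e}(t)\,x_\tau^\top-x_{\mathbf e}(t-\tau)\,x^\top\big).
$$

Let $f=(e^{-2\gamma t}+|w_{\mathbf e}|^2)^{1/2}$. For $t_1\in\{t,t-\tau\}$, the first equation gives $|x_{\mathbf e}(t_1)|\le C(f+\tilde f)(t)$. Lemma B therefore applies for small $\gamma$, and

$$
|w_{\mathbf e}(t')-w_{\mathbf e}(t)|\le C\gamma(t-t')e^{(t-t')/4}f(t).
$$

Inserting this and (7) into the integral formula for $x_{\mathbf e}$ gives

$$
x_{\mathbf e}(t_1)=w_{\mathbf e}(t)\operatorname{Re}\frac{e^{i\omega t_1}\hat x(t)}{1+i\omega}+O(\varepsilon f).
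$$

By (8),

$$
\dot Y=\gamma(Y\Sigma+\mathcal E),\qquad\Sigma=-\eta\operatorname{Im}\frac{\hat x\hat x^*}{1+i\omega}.
$$

Here $\mathcal E$ has rank at most four. Since $e^{\gamma t}f=(\mathbf e^\top G\mathbf e)^{1/2}$ and $\mathbf e$ is arbitrary, $\|G^{-1/2}\mathcal E\|\le C\varepsilon$.

The symmetric part of $\Sigma$ is $r\eta\operatorname{Re}(\hat x\hat x^*)$, which is positive semidefinite with trace $2rP$. Since $0\preceq Y^\top G^{-1}Y\preceq I$,

$$
-C\gamma\varepsilon\le\tfrac12\tfrac d{dt}\log\det G\le\gamma(2rP+C\varepsilon).\tag{12}
$$

With (10), this gives $\dim_t\Pi W\le\mathcal A+C\gamma+o(1)$.

**Growth of phase volume.** Consider two solutions with the same history, and let $f$ be the Frobenius distance between their connectivities. Their neural states at times $t$ and $t-\tau$ differ by at most $C\tilde f(t)$. Lemma B applies, so the $C^1$ map $W(0)\mapsto W(t)$ is injective.

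The same argument applies to a variation $(\delta x,\delta W)$ with zero history, for which

$$
\delta x(t_1)=\int_0^{t_1}e^{-(t_1-t')}U(t_1,t')\,\delta W(t')\,x(t')\,dt'\qquad(t_1\ge0).
$$

Thus $\delta W(0)\mapsto\delta W(t)$ is invertible. Lemma B, (6) and (7) give, for $t_1\in\{t,t-\tau\}$,

$$
\delta x(t_1)=\operatorname{Re}\big(e^{i\omega t_1}\hat R\,\delta W(t)\,\hat x\big)+O(\varepsilon\|\delta W(t)\|_F).
$$

Differentiating (8) along $a_1=a_2=\hat x$, we obtain

$$
\delta\dot W=\gamma\,(F'(W)+\mathcal E_1)\,\delta W .
$$

The linear map $\mathcal E_1$ has norm $O(\varepsilon)$. Its range is spanned by matrices $aa'^\top-a'a^\top$ with $a'\in\{x,x_\tau,\operatorname{Re}\hat x,\operatorname{Im}\hat x\}$. Its rank is therefore at most $4N$, and its trace is $O(N\varepsilon)$.

In the standard basis of antisymmetric matrices,

$$
\operatorname{tr}F'(W)=-\binom N2-\eta\operatorname{Im}\big(|\hat x|^2\operatorname{tr}\hat R-\hat x^\top\hat R\,\bar{\hat x}\big).
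$$

The resolvent identity gives $|\operatorname{tr}\hat R-N/(1+i\omega)|\le\|W\|_1$. By (5) and (10), the Jacobian determinant $\mathcal J_t$ of the map $W(0)\mapsto V=e^{\gamma t}W(t)$ satisfies

$$
\frac{\log\mathcal J_t}{\gamma t}\ge N\mathcal A(t)-C-CN\gamma-o(1).\tag{13}
$$

**Lower bound.** With respect to $S\oplus S^\perp$, the matrix $V$ consists of one in-plane entry of size at most $Ce^{\gamma t}$, two columns $g_1,g_2\in\mathbb R^{N-2}$, and an antisymmetric block $A$. Then $G=I+AA^\top+g_1g_1^\top+g_2g_2^\top$.

For a positive definite $G_0$ and $k>N-2$, a linear substitution gives

$$
\int_{\mathbb R^{N-2}}\det(G_0+gg^\top)^{-k/2}\,dg=C_{N,k}\det G_0^{-(k-1)/2}.
$$

Apply this with $k=N$ and then with $k=N-1$:

$$
\int\det G^{-N/2}\,dg_1\,dg_2\,dA=C_N\int\det(I+A)^{-(N-2)}\,dA<\infty .
$$

The last integral is finite because $\det(I+A)\ge1$ and $\det(I+A)^{-(N-3)}dA$ is Haar measure on $SO(N-2)$ in Cayley coordinates.

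By injectivity and change of variables,

$$
\int_{\|W(0)\|<c}\mathcal J_t\,\det G(t)^{-N/2}\,dW(0)\le C_Ne^{\gamma t}.
$$

Hence $\sum_{t\in\mathbb N}t^{-2}e^{-\gamma t}\mathcal J_t\det G(t)^{-N/2}$ is finite almost everywhere. With (13), this gives

$$
N\dim_t\Pi W\ge N\mathcal A-C-CN\gamma-o(1)
$$

along integer times. The bound (12) extends the inequality to all times.

**Activity.** We have $\|\zeta\zeta^*-\bar\zeta\zeta^\top\|\le P$. By (9), the time mean of $\|W\|$ is at most $\bar P+C\gamma+o(1)$. Also $P\ge\kappa/(|z|+\|W\|)^2$. Jensen's inequality gives $\kappa\le(|z|+\bar P+C\gamma+o(1))^3$. Since $|z|=\sec\theta$, the last claim follows from (10). ∎

### *B3: Long-Time States of the Limit Equation*

From now on $H$ solves (4) and $K=\kappa^{1/3}$. Constants depend only on $\omega$ unless stated otherwise. Inner products are linear in the second argument.

Split $H$ along $\mathbb C\beta\oplus\beta^\perp$, and define

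$$
H=\begin{pmatrix}h&g^*\\ g&A\end{pmatrix},\qquad R=(A-z)^{-1},\qquad y=Rg,\qquad q=1+|y|^2 .
$$

Let $\mu$ be the spectral measure of $A$ at $g$, and put

$$
M(w)=\int\frac{d\mu(\alpha)}{\alpha-w},\qquad\Phi(w)=M(w)-\operatorname{Re}M(z)+w-\omega,\qquad Q(w)=1+(w-\omega)^2 .
$$

Then $\zeta=\langle\beta,\zeta\rangle(1,-y)$, $P=pq$, $p=\kappa/|h-z-M(z)|^2$ and $\Phi(z)=-iq$. Equation (4) becomes

$$
\partial_sh=-h+p,\qquad\partial_sg=-g-py,\qquad\partial_sA=-A+p\,yy^*.\tag{14}
$$

Using $Ay=g+zy$, we get

$$
\partial_s(A^2+gg^*)=-2(A^2+gg^*)+2\omega p\,yy^*.\tag{15}
$$

The resolvent identity gives

$$
1+\langle g,(A-w)^{-1}y\rangle=\frac{\Phi(w)+iq}{w-z},\qquad1+\langle y,(A-w)^{-1}g\rangle=\frac{\Phi(w)-iq}{w-\bar z}.
$$

Differentiating $M=\langle g,(A-w)^{-1}g\rangle$ therefore yields

$$
\partial_sM=wM'-M+p\Big(1-\frac{\Phi^2+q^2}{Q}\Big),\tag{16}
$$

where the prime denotes $\partial_w$.

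**The state space.** Let $\ell=\operatorname{tr}(A(s)-e^{-s}A(0))$, so that $\partial_s\ell=-\ell+P-p$. We take $(h,\mu,\ell)$ as the state, with the weak topology on $\mu$.

Equation (4) is globally Lipschitz and can be solved in both time directions. By uniqueness, it preserves the cyclic subspace of $\beta$. It therefore induces a flow on states which conserves the number $n\in\{0,1,\dots,\infty\}$ of points in the support of $\mu$. The flow is continuous on states whose supports lie in a fixed interval. This follows from the approximation in B1, with the conjugate terms omitted, since that argument uses only convergence of moments and a bound on norms.

Our orbit has $n=\infty$ and is precompact, because $\|H\|\le2\sigma+\kappa$. Let $\Omega$ be its limit set. Let $\mathcal N$ be the set of weak limit points of its occupation measures on $[0,T]$ as $T\to\infty$. Then $\mathcal N$ is a nonempty compact set of invariant probability measures on $\Omega$.

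We use the following fact repeatedly. If $f$ is a finite measurable function whose derivative along orbits is bounded, then $\mathbb E\,\partial_sf=0$ under every invariant probability measure. For bounded $f$ this follows from invariance. In general, apply it to $\delta^{-1}\arctan(\delta f)$ and let $\delta\to0$.

> **Lemma C.**
> **a.** At each point of $\Omega$, realized with $g$ cyclic, $A$ is positive and injective, $\operatorname{tr}A=\ell$, and
> $$(A-\omega)^2+gg^*\preceq\omega^2,\qquad h=K+O(1),\qquad p=K+O(1).$$
> **b.** Every invariant probability measure on $\Omega$ satisfies $\mathbb En\le r\,\mathbb EP$ and $\mathbb E\,pq^2\le|z|^2\,\mathbb Ep$.
> **c.** Let $\nu\in\mathcal N$, and let $n_0$ be the least value that $n$ takes with positive probability. Then $r\,\mathbb E_\nu[P\mid n=n_0]\le n_0+1$.

*Proof of a.* An orbit in $\Omega$ is bounded for all real $s$. Hence $h$, $g$ and $A$ are the integrals of $p$, $-py$ and $p\,yy^*$ against $e^{-(s-s')}ds'$ over $s'<s$. It follows that $h\ge0$, $A\succeq0$, $\operatorname{tr}A=\ell$ and $g\perp\ker A$. Cyclicity gives $\ker A=0$.

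For $Z=A^2+gg^*-2\omega A$, equations (14) and (15) give

$$
\partial_sZ=-2Z-2\omega A.\tag{17}
$$

Thus $Z\preceq0$. In particular,

$$
\operatorname{supp}\mu\subset[0,2\omega],\qquad|g|\le\omega,\qquad1\le q\le1+\omega^2,\qquad0\le M(0)\le2\omega.\tag{18}
$$

Let $c_0=|z|+\omega^2$, which bounds $|z+M(z)|$. If $h>K+c_0$, then $p<K$ and $\partial_sh<-c_0$. If $0\le h<K-c_0$, then $p>K$ and $\partial_sh>c_0$. Following the orbit backward excludes both cases. So $|h-K|\le c_0$, and the formula for $p$ gives $p=K+O(1)$. For bounded $K$, use $p\le\kappa$ instead.

*Proof of b.* Let $G=A^2+gg^*=[\,g\;\;A\,][\,g\;\;A\,]^*$. Since $zy=Ay-g$, we have $|z|^2\langle y,(\delta+G)^{-1}y\rangle\le q$ for $\delta>0$. By (15),

$$
\partial_s\log\det(I+G/\delta)\le-2\operatorname{tr}G(\delta+G)^{-1}+2rP .
$$

Averaging and letting $\delta\downarrow0$ gives $\mathbb En\le r\,\mathbb EP$. In particular $n$ is almost surely finite, and (16) holds at $w=0$. It gives

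$$
\partial_sM(0)\le p\,(1-q^2/|z|^2).\tag{19}
$$

Averaging (19) proves the second inequality.

*Proof of c.* We work on the original orbit. In this part, constants may depend on $\kappa,\sigma,n_0$.

Let $D$ be the minimum of $\int|f|^2d\mu$ over monic polynomials $f$ of degree $n_0$. The zeros of a minimizer can be taken in a fixed real interval, so $D$ is a continuous function of the state. It is positive on our orbit, and it vanishes exactly when $n\le n_0$.

Let $f$ be the minimizer and $\hat g=f(A)g$. Then $D=|\hat g|^2$, and $\hat g$ is orthogonal to $\mathcal K=\operatorname{Span}\{A^jg:0\le j<n_0\}$. We may therefore hold $f$ fixed when differentiating $D$. By (14),

$$
\partial_s\big(f(A)g\big)=-Af'(A)g-\hat g-pR\hat g+p\,f_1(A)y,\qquad f_1(w)=\Big\langle y,\frac{f(A)-f(w)}{A-w}\,g\Big\rangle .
$$

Modulo $\mathcal K$ we have

$$
Af'(A)g\equiv n_0\hat g,\qquad f_1(A)y\equiv f_1(z)y,\qquad R\hat g\equiv f(z)y .
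$$

Also $f_1(z)=\langle y,R\hat g\rangle-f(z)|y|^2$. Consequently,

$$
\tfrac12\partial_s\log D=-(n_0+1)-p\operatorname{Re}\Big[\Big(q-\frac{\langle y,R\hat g\rangle}{f(z)}\Big)\frac{\langle\hat g,R\hat g\rangle}{|\hat g|^2}\Big].\tag{20}
$$

Let $\ell_0$ be the trace of the compression of $A$ to $\mathcal K$. Up to $O(e^{-s})$ in norm, $A$ is a positive operator of trace $\ell$. Since $\hat g\perp\mathcal K$,

$$
|A\hat g|^2/|\hat g|^2\le C|\ell-\ell_0|+O(e^{-s}).
$$

Now use $R=(AR-I)/z$ and $|f(z)|\ge1$ in (20). We obtain

$$
\tfrac12\partial_s\log D\ge\Lambda-O(e^{-s/2}),\qquad\Lambda=rP-n_0-1-C\sqrt D-C|\ell-\ell_0|^{1/2}.
$$

The function $\Lambda$ is bounded and continuous on the open set $\{n\ge n_0\}$, which has full $\nu$-measure.

Let $\chi$ be a continuous cutoff with values in $[0,1]$, equal to $1$ on $[0,\delta]$ and to $0$ on $[2\delta,\infty)$. Then $\chi(D)\,\partial_s\log D$ is the derivative of $-\int_D^\infty\chi(a)\,da/a$, which is nonpositive. So its time mean has nonpositive upper limit, and $\mathbb E_\nu[\chi(D)\Lambda]\le0$.

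Let $\delta\downarrow0$. On $\{D=0\}$ we have, $\nu$-almost surely, $n=n_0$ and $\ell=\operatorname{tr}A=\ell_0$. This proves c. ∎

### *B4: The Strong-Gain Limit*

Let $\kappa\to\infty$ along a sequence, with arbitrary values of $\sigma$, and choose an invariant probability measure on each $\Omega$. By (18), $\mu$ ranges over a compact set that depends only on $\omega$. Pass to a subsequence along which the law of $\mu$ converges. Write $\mathbb E_\infty$ for the limiting expectation, and put

$$
B=\mathbb E_\infty q,\qquad\Gamma(w)=\mathbb E_\infty\Phi(w),\qquad d\mu_*=\tfrac1\pi\sqrt{\alpha(2\omega-\alpha)}\;\mathbf 1_{[0,2\omega]}\,d\alpha .
$$

> **Lemma D.**
> **a.** We have $1\le B\le|z|$. The number $\Gamma'(z)$ is real and at least $1/B$. If $B=|z|$, then $\mu=\mu_*$ almost surely in the limit.
> **b.** Suppose that under each chosen measure $n$ is constant and $r\,\mathbb EP\le n+1$. Then $B>1$. If also $\omega\le4/3$, then $B=|z|$.

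*Proof of a.* Lemma C gives $\mathbb E_\infty q^2\le|z|^2$, so $1\le B\le|z|$.

Write $w=\omega+k$ with $\operatorname{Im}k>0$ and $k\ne i$. Then $\operatorname{Im}\Phi(w)\ge\operatorname{Im}k$. By (16), with an error depending on $k$,

$$
\partial_s\log\big(\Phi(\omega+k)-\Phi(\omega-k)\big)=O(1)-p\,\frac{\Phi(\omega+k)+\Phi(\omega-k)}{1+k^2}.
$$

Average, divide by $K$ and pass to the limit. This shows that $\Gamma(\omega+k)$ is odd in $k$. Hence it equals $k+O(1/k)$ at infinity. Since $\Gamma(\bar w)=\overline{\Gamma(w)}$, its argument is $\pi/2$ on the positive imaginary $k$-axis.

Similarly,

$$
\partial_s\log\operatorname{Im}\Phi=O(1)-p\Big(2\operatorname{Re}\frac\Phi Q+\operatorname{Im}\Big(\frac1Q\Big)\frac{|\Phi|^2+q^2}{\operatorname{Im}\Phi}\Big).
$$

For $k$ in the open first quadrant, $\operatorname{Im}(1/Q)<0$. Averaging gives $\operatorname{Re}(\Gamma/Q)\ge0$ there. The arguments of $\Gamma$ and $Q$ both lie in $(0,\pi)$, so $\arg\Gamma\le\pi/2+\arg Q$. As $k$ approaches the positive real axis, $\arg Q\to0$. The maximum principle for the bounded harmonic function $\arg\Gamma$ now gives $\arg\Gamma\le\pi/2$ throughout the quadrant.

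Define $\Psi(k^2)=\Gamma(\omega+k)^2$. The function $\Psi(\varrho)$ is analytic off $[0,\omega^2]$ and maps the upper half-plane into itself. The difference $\Psi_0(\varrho)=\Psi(\varrho)-\varrho$ is analytic at infinity. By the Nevanlinna representation,

$$
\Psi_0(\varrho)=a+\int_{[0,\omega^2]}\frac{d\varsigma(\varrho')}{\varrho'-\varrho}
$$

for a real number $a$ and a finite positive measure $\varsigma$. Since $\Gamma(\bar z)=iB$, we get $B\,\Gamma'(\bar z)=\Psi'(-1)\ge1$. This number is real, so $\Gamma'(z)=\Gamma'(\bar z)$.

Suppose that $B=|z|$. Then $\Psi_0(-1)=1-B^2=-\omega^2$. On the other hand, $\Psi\ge0$ on $(\omega^2,\infty)$, so $\Psi_0(\omega^2+)\ge-\omega^2$. If $\varsigma\ne0$, then $\Psi_0(\omega^2+)<a<\Psi_0(-1)$, a contradiction. Hence $\Gamma(w)^2=w(w-2\omega)$.

Moreover, $\mathbb E_\infty q^2\le B^2$ forces $q=|z|$ almost surely. Averaging (16) then gives $\mathbb E_\infty\Phi^2=Q-|z|^2=\Gamma^2$. So $\Phi(w)$ has variance zero at every real $w\notin[0,2\omega]$. Therefore $\Phi=\Gamma$ almost surely, and Stieltjes inversion gives $\mu=\mu_*$.

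*Proof of b.* By the hypothesis and Lemma C-b, $n/K\to rB$. Let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $A$, which are simple by cyclicity. Put

$$
\mu_j=\mu(\{\alpha_j\}),\qquad p_j=\frac{p\,\mu_j}{Q(\alpha_j)},\qquad X=-\sum_j\frac{Q'}{Q}(\alpha_j)=-2\operatorname{Re}\operatorname{tr}R .
$$

Then $P=p+\sum_jp_j$. Since $|Q'/Q|\le1$ on $\mathbb R$, we have $|X|\le n$. We derive three relations for $X$.

First, perturbation theory applied to (14) gives $\partial_s\alpha_j=p_j-\alpha_j$ and

$$
\partial_s\log\mu_j=-2-(P-p_j)\frac{Q'}{Q}(\alpha_j)+2\sum_{l\ne j}\frac{p_l}{\alpha_j-\alpha_l}.
$$

The singular terms cancel in

$$
\partial_s\log\Big(\prod_j\mu_j\prod_{j<l}(\alpha_j-\alpha_l)^2\Big)=-n(n+1)-\sum_j(P-p_j)\frac{Q'}{Q}(\alpha_j).
$$

Averaging yields

$$
\mathbb E[PX]=n^2+O(K).\tag{21}
$$

Second,

$$
\partial_s\sum_j\log(\alpha_j-z)=-n-z\operatorname{tr}R+p\,\langle y,Ry\rangle,\qquad\langle y,Ry\rangle=\tfrac i2\big(\Phi'(z)-q\big).
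$$

Average and solve for $\mathbb E\operatorname{tr}R$. Since $\Gamma'(z)$ is real and $\operatorname{Re}(i/z)=-1/|z|^2$,

$$
\frac{\mathbb EX}{K}\to2r^2B+\frac{\Gamma'(z)-B}{|z|^2}.\tag{22}
$$

If $B=1$, then $\mu=0$ and $q=1$ almost surely in the limit, and $\Gamma'=1$. Then (22) gives $\mathbb E[PX]/K^2\to2r^2$, whereas (21) gives the limit $r^2$. Hence $B>1$.

Third, (19) and $(|z|-q)^2\ge0$ give

$$
|z|p-P\ge\frac{p\,(|z|^2-q^2)}{2|z|}\ge\frac{|z|}2\,\partial_sM(0).
$$

Multiply by $n-X\ge0$ and average. Integration by parts gives $\mathbb E[(n-X)\,\partial_sM(0)]=\mathbb E[M(0)\,\partial_sX]$. This is $O(K)$, because $M(0)\le2\omega$ and $|\partial_sX|\le2\|\partial_sA\|_1\le2(2\omega n+P)$. Thus

$$
\mathbb E[PX]\ge|z|K\,\mathbb EX-n\,(|z|K-\mathbb EP)-O(K).\tag{23}
$$

Divide (23) by $K^2$, and insert (21), (22) and $\Gamma'(z)\ge1/B$. The result is $\Theta(B)\le0$, where

$$
\Theta(B)=(r-r^2)B^2+\Big(2|z|r^2-r|z|-\frac1{|z|}\Big)B+\frac1{|z|B}.
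$$

The function $\Theta$ is convex on $(0,\infty)$, and

$$
\Theta(|z|)=0,\qquad|z|\,\Theta'(|z|)=\omega-1-\frac1{1+\omega^2}.
$$

The last expression increases with $\omega$ and equals $\frac13-\frac9{25}<0$ at $\omega=4/3$. For $\omega\le4/3$ we therefore have $\Theta>0$ on $(0,|z|)$, so $B=|z|$. ∎

### *B5: Proofs of Theorems 2, 3 and 4*

**The leading rates.** On the original orbit $A\succeq-2\sigma e^{-s}$, so (17) gives $Z\preceq o(1)$. Hence $\|A\|\le2\omega+o(1)$ and $|g|\le\omega+o(1)$. By Lemma C-a, $h=K+O(1)$ for large $s$. Since $\|H-L\|\to0$, these bounds and interlacing prove the claims about $\lambda_1$ and $\lambda_2$. For large $K$, the leading eigenvector of $H$ is $(1,-(A-\lambda)^{-1}g)$ with $\lambda=K+O(1)$. It makes an angle $O(1/K)$ with $\beta$.

**Counting planes.** Let $\psi$ be continuous and vanish on $(-\infty,\delta]$ for some $\delta>0$. Put $\psi_1(\alpha)=\int_0^\alpha\psi(a)\,da/a$. For large $s$, the operator $A$ has a bounded number of eigenvalues above $\delta$, and (14) gives

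$$
\partial_s\operatorname{tr}\psi_1(A)=-\operatorname{tr}\psi(A)+j_\psi,\qquad j_\psi=p\int\frac{\psi(\alpha)}{\alpha\,Q(\alpha)}\,d\mu(\alpha).
$$

The function $j_\psi$ is continuous in the state, and $\operatorname{tr}\psi_1(A)$ is bounded. So the limit points of the time means of $\operatorname{tr}\psi(A)$ are exactly the numbers $\mathbb E_\nu j_\psi$ with $\nu\in\mathcal N$. The same identity on $\Omega$ gives $\mathbb E_\nu j_\psi=\mathbb E_\nu\sum_j\psi(\alpha_j)$.

The operator $A$ differs by $o(1)$ from the compression of $L$ to $\beta^\perp$, whose eigenvalues interlace those of $L$. Hence, whenever $\delta'<\delta<\delta''$ and such test functions satisfy $0\le\psi_-\le\mathbf 1_{(\delta'',\infty)}$ and $\psi_+\ge\mathbf 1_{(\delta',\infty)}$,

$$
\min_{\nu\in\mathcal N}\mathbb E_\nu j_{\psi_-}-1\le\underline n(\delta)\le\overline n(\delta)\le\max_{\nu\in\mathcal N}\mathbb E_\nu j_{\psi_+}.\tag{24}
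$$

**Proof of Theorem 2.** For $\nu\in\mathcal N$, Lemma C, $q\ge1$ and the Cauchy–Schwarz inequality give

$$
rK-C\le r\,\mathbb E_\nu[P\mid n=n_0]-1\le n_0\le\mathbb E_\nu n\le r\,\mathbb E_\nu P\le r|z|K+C .\tag{25}
$$

Here $r=\sin\theta\cos\theta$ and $r|z|=\sin\theta$. The upper bound on $\overline n$ follows from (24) with $\psi_+\le1$. As $\psi_-$ increases to $\mathbf 1_{(0,\infty)}$, the continuous functions $\nu\mapsto\mathbb E_\nu j_{\psi_-}$ increase to $\mathbb E_\nu n$. By compactness of $\mathcal N$, their minimum eventually exceeds $rK-C-1$. This proves the lower bound on $\underline n$.

Now take any sequence $\kappa\to\infty$ with measures $\nu\in\mathcal N$. By Lemma C-c, the conditional measures on $\{n=n_0\}$ satisfy the hypothesis of Lemma D-b. Along a subsequence, let $B_0$ and $B$ be the limiting means of $q$ under the conditional and the full measures. By (25),

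$$
B\ge B_0>1.\tag{26}
$$

The sequence was arbitrary. Hence there is $c_2(\omega)>0$ such that $\mathbb E_\nu q\ge1+c_2$ for all large $\kappa$ and all $\nu\in\mathcal N$.

We have $q-1=\int d\mu/Q$, and (18) gives $\mu([0,\delta])\le2\omega\delta$. Therefore

$$
\int_{\alpha>\delta}\frac{d\mu}{\alpha Q}\ge\frac{q-1-2\omega\delta}{2\omega}.
$$

Take $\delta=c_2/(4\omega)$ and $\delta_0=\delta/2$. Then (24) gives $\underline n(\delta_0)\ge c_1K-C$. ∎

**Proof of Theorem 3.** For $\omega\le4/3$, Lemma D and (26) give $B=B_0=|z|$. By Lemma D-a, $\mu\to\mu_*$ in probability as $\kappa\to\infty$, uniformly over $\nu\in\mathcal N$. Hence

$$
K^{-1}\,\mathbb E_\nu j_\psi\to\int\frac{\psi}{\alpha Q}\,d\mu_*
$$

uniformly over $\mathcal N$, and (24) gives the stated density. Substituting $\alpha=\omega(1-\cos\phi)$ shows that its total mass is

$$
\frac\omega\pi\int_0^\pi\frac{1+\cos\phi}{1+\omega^2\cos^2\phi}\,d\phi=\sin\theta .
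$$

Together with the upper bound of Theorem 2, this gives the asymptotics of $\underline n$ and $\overline n$. Finally, $p/P=1/q$ is a bounded continuous function of $\mu$, and it equals $1/|z|=\cos\theta$ at $\mu_*$. ∎

**Proof of Theorem 4.** For $w\in\{z,-\bar z\}$ and states in $\Omega$,

$$
\langle\beta,(H-w)^{-1}\beta\rangle=\frac1{h-w-M(w)}=\frac{1+O(1/K)}{K},\qquad
\frac{|(H-w)^{-1}\beta|^2}{|\langle\beta,(H-w)^{-1}\beta\rangle|^2}=|\operatorname{Im}\Phi(w)| .
$$

By (11), $\varphi$ is a continuous function of the state, and on $\Omega$

$$
\varphi=\frac2{|\operatorname{Im}\Phi(z)|+|\operatorname{Im}\Phi(-\bar z)|}+O(1/K).
$$

At $\mu=\mu_*$ we have $\Phi(w)^2=w(w-2\omega)$. This equals $-(1+\omega^2)$ at $w=z$ and $3\omega^2-1+4i\omega$ at $w=-\bar z$. Both terms in the denominator exceed $1$, because $\mu_*\ne0$. The convergence $\mu\to\mu_*$ established above completes the proof. ∎

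## References

[1] G.-Q. Bi and M.-M. Poo, "Synaptic modifications in cultured hippocampal neurons: dependence on spike timing, synaptic strength, and postsynaptic cell type," *Journal of Neuroscience*, vol. 18, pp. 10464–10472, 1998.

[2] L. Susman, N. Brenner, and O. Barak, "Stable memory with unstable synapses," *Nature Communications*, vol. 10, 4441, 2019.

[3] H.-G. Yoon and P. Kim, "STDP-based associative memory formation and retrieval," arXiv:2107.02429, 2021.

[4] H.-G. Yoon and P. Kim, "A STDP-based encoding method for associative and composite data," arXiv:2104.12249, 2021.

[5] M. Galtier and G. Wainrib, "Multiscale analysis of slow-fast neuronal learning models with noise," *Journal of Mathematical Neuroscience*, vol. 2, 13, 2012.

[6] D. G. Clark and L. F. Abbott, "Theory of coupled neuronal-synaptic dynamics," *Physical Review X*, vol. 14, 021001, 2024.

[7] S. J. Fournier, L. V. Spallanzani, and P. Urbani, "Learning limit cycles via Hebbian synaptic plasticity," arXiv:2607.24478, 2026.

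[8] S. J. Schreiber, "Criteria for $C^r$ robust permanence," *Journal of Differential Equations*, vol. 162, pp. 400–426, 2000.

[9] R. Johnson and J. Moser, "The rotation number for almost periodic potentials," *Communications in Mathematical Physics*, vol. 84, pp. 403–438, 1982.

[10] S. Kotani, "Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schrödinger operators," in *Stochastic Analysis*, pp. 225–247, North-Holland, 1984.

[11] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge University Press, 2010.
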